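\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Sc}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\Pn}{\mathbf P_n}

\title{\Large\textbf{Optimal Actuator and Observation Locations on a
Finite-Time Horizon without Compact Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actuator and sensor locations for a distributed system are often computed by
minimizing a norm of an approximate Riccati operator. The convergence theorems
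of Wu, Jacob and Elbern for time-varying systems on a finite-time horizon require
compact or nuclear weights. We remove this requirement. Suppose that there are
finitely many inputs, that the locations range over a compact set, and that the
approximations are uniformly bounded and converge strongly, with their adjoints,
along convergent sequences of locations. Then, for arbitrary bounded state weights
and every Schatten norm with $1\le p<\infty$, the computed locations converge to
the set of minimizers of a renormalized cost that is independent of the scheme.
This holds even if the norm itself is infinite at every location. For the operator
norm we give a necessary and sufficient condition for convergence of the minimal
costs. Even when it fails, large finite $p$ gives nearly worst-case optimal
locations in the limit. The results carry over to the Kalman filter and smoother
with non-nuclear covariances. They are applied to finite elements for an
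advection-diffusion equation with point actuators on a convex polytope of
dimension at most three, with zero or coercive terminal weight.
\end{abstract}

\noindent\textbf{Keywords:} Approximation, Kalman filter, linear-quadratic control,
optimal actuator location, point control, spectral pollution

\section{Introduction}

The performance of a controller or an estimator for a partial differential equation
depends on where the actuators and sensors are placed. A standard criterion is the
size of the Riccati operator $\Pi_r$ belonging to the location $r$. Its operator norm
is the cost of the worst initial state. Its trace is an average cost or, in
estimation, the total error variance. Only approximations $\Pi_{r,n}$ can be computed,
so one has to know whether their optimal locations say anything about the original
system.

Morris \cite{Morris} proved existence and convergence of optimal locations for
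time-invariant systems on an infinite horizon, under compactness assumptions on the
input operator and the state weight. Wu, Jacob and Elbern \cite{WJE} treated
time-varying systems on a finite horizon, using the approximation theory of Gibson
\cite{Gibson}. Their convergence theorem for the operator norm
\cite[Theorem 3.3]{WJE} assumes that the input operator $B_r(t)$, the state weight
$C(t)$ and the terminal weight $G$ are all compact. Their theorems for the trace
\cite[Theorems 3.6 and 6.4]{WJE} assume finite-dimensional input and output spaces and
a nuclear $G$ that is approximated in the nuclear norm. Burns and Rautenberg \cite{BR}
placed stationary and mobile sensors by means of Riccati equations with data and
solutions in Schatten classes, and Zhang and Morris \cite{ZM} minimized the
steady-state error variance. More recently, Cheung \cite{Cheung} studied uniqueness
for penalized weighted trace criteria with bounded devices. Azmi and Wachsmuth
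\cite{AW} optimized actuator supports for a parabolic equation; they allow the
identity as a weight, but prescribe the initial state.

The convergence theorems of \cite{Morris,WJE} exclude the energy weights $C=I$, $G=I$
and, dually, noise that is white in space. For such data $\tr\Pi_r$ is typically
infinite for every $r$, and a computation with a non-nuclear covariance in
\cite[Section 7]{WJE} shows no convergence. The theorems also exclude point actuators
and point sensors, which are unbounded on $L^2$.

We show that the weights need not be compact. Write $\Pi_r=W-K_r$, where $W$ is the
cost operator without control. The operator $W$ carries the divergence, but does not
depend on $r$. The reduction $K_r$ is nuclear, and is approximated in the nuclear
norm, under much weaker conditions than $\Pi_r$. For finitely many inputs and
Gibson-type assumptions on the scheme we prove that
\[
\|\Pi_{r,n}\|_p^p-\|W_n\|_p^p\longrightarrow\Phi_p(r)\quad\text{uniformly in }r,
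\qquad 1\le p<\infty,
\]
where $\Phi_p$ is continuous and determined by the original system. The operator norm
behaves differently:
\[
\limsup_{n\to\infty}\ \inf_r\|\Pi_{r,n}\|=\max\Big\{\min_r\|\Pi_r\|,\ \beta\Big\},
\]
with a number $\beta$ that depends only on the uncontrolled scheme. If $\beta$ is too
large, the computed worst-case locations can be wrong for all $n$. Letting first
$n\to\infty$ and then $p\to\infty$ nevertheless leads to correct ones. We do not know
of earlier results of this kind for non-compact weights. Convergence of locations
always means convergence to the set of minimizers, and no rates in $n$ are claimed.

Several tools are borrowed. The open-loop formula for the Riccati operator, and the
use of singular kernels and closable terminal maps for point control, are classical
\cite[Chapter 1]{LT}. Splitting a posterior covariance into the prior and an update is
routine in Bayesian design \cite{Alex}. Our renormalized cost is the
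Birman--Solomyak expression from the theory of Krein's spectral shift function
\cite{SimonSSF}, and related limit theorems are proved by Gesztesy and Nichols
\cite{GN}. The number $\beta$ is the upper end of a limiting essential numerical range
in the sense of B\"ogli, Marletta and Tretter \cite{BMT}. The importance of adjoint
convergence is known from \cite{Gibson,BIP}.

In Section \ref{sec:ex} we characterize nuclear convergence of the cost reduction and
prove that optimal locations exist. Section \ref{sec:conv} contains the main
convergence theorems, and Section \ref{sec:sharp} examines the necessity of their
assumptions. The Kalman filter and smoother are treated in Section \ref{sec:kalman}.
In Section \ref{sec:app} we consider point actuators for an advection-diffusion
equation.

\section{Existence of optimal locations for bounded weights}\label{sec:ex}

Let $X$, $U$, $Y$ be real separable Hilbert spaces. We write $\Sc_q$, $1\le q<\infty$,
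for the Schatten classes, with norms $\|\cdot\|_q$, and $\Sc_\infty$ for the compact
operators with the operator norm. Operator-valued functions are assumed strongly
measurable. We say that $A_n\to A$ \emph{$*$-strongly} if $A_n\to A$ and
$A_n^*\to A^*$ strongly. By the Weierstrass theorem, strong convergence of bounded
self-adjoint operators implies $f(A_n)\to f(A)$ strongly for continuous $f$. We use
this fact and the following standard lemma \cite[Chapter 2]{SimonTI} repeatedly.

\begin{lemma}\label{ideal}
Let $1\le q\le\infty$, $V\in\Sc_q$ and $\|V_n-V\|_q\to0$. If $A_n\to A$ strongly, then
$\|A_nV_n-AV\|_q\to0$. If $A_n^*\to A^*$ strongly, then $\|V_nA_n-VA\|_q\to0$.
\end{lemma}
\begin{proof}
The $A_n$ are uniformly bounded, so for the first claim it suffices to show
$\|(A_n-A)V\|_q\to0$. This is clear for $V$ of finite rank, and such operators are
dense in $\Sc_q$. The second claim follows by taking adjoints.
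\end{proof}

On a finite interval $[t_0,b]$ we consider
\begin{align*}
x(t)&=T(t,t_0)x_0+\int_{t_0}^tk(t,s)u(s)\,ds,\qquad u\in\U:=L^2(t_0,b;U),\\
J(x_0,u)&=\langle Gx(b),x(b)\rangle+\int_{t_0}^b\|C(t)x(t)\|^2+\|u(t)\|^2\,dt .
\end{align*}
Here $T$ is an evolution operator on $X$, of which only boundedness and measurability
will be used, $C(t)\in\mathcal L(X,Y)$, $G=G^*\ge0$, and $k(t,s)\in\mathcal L(U,X)$.
We call $(T,C,G,k)$ a \emph{system} if
\begin{equation}\label{bounds}
\begin{gathered}
\|T(t,s)\|,\ \|C(t)\|,\ \|G\|\le\lambda,\\
\|k(t,s)\|\le\lambda(t-s)^{-\gamma},\qquad \|G^{1/2}k(b,s)\|\le g(s)
\end{gathered}
\end{equation}
for some $\lambda>0$, $\gamma\in[0,1)$ and $g\in L^2(t_0,b)$. The last bound is
automatic if $\gamma<1/2$. The setting of \cite{WJE}, with a bounded input operator
$B$ and a coercive control weight $F$, is the case $k(t,s)=T(t,s)B(s)F^{-1/2}(s)$ and
$\gamma=0$.

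Let $Z=L^2(t_0,b;Y)\times X$ and fix $\sigma\in[t_0,b]$. Define $\Psi:X\to Z$ and
$D:\U\to Z$ by
\begin{align*}
\Psi x&=\big(\mathbf 1_{[\sigma,b]}C(\cdot)T(\cdot,\sigma)x,\ G^{1/2}T(b,\sigma)x\big),\\
Du&=\Big(\int_{t_0}^{\cdot}C(\cdot)k(\cdot,s)u(s)\,ds,\
\int_{t_0}^bG^{1/2}k(b,s)u(s)\,ds\Big).
\end{align*}
Both are bounded, by \eqref{bounds} and Young's inequality. The control problem is the
case $\sigma=t_0$, where $J(x,u)=\|\Psi x+Du\|^2+\|u\|^2$; for singular $k$ this
identity defines the terminal cost. Other values of $\sigma$ are needed for the
smoother, and everything in this section and the next holds for each fixed $\sigma$.

For any closed densely defined $D$, the function $\|z+Du\|^2+\|u\|^2$ is minimized by
$u=-D^*(I+DD^*)^{-1}z$. Hence
\begin{equation}\label{Pi}
\inf_u\big(\|\Psi x+Du\|^2+\|u\|^2\big)=\langle\Pi x,x\rangle,\qquad
\Pi=\Psi^*(I+DD^*)^{-1}\Psi .
\end{equation}
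In the setting of \cite{WJE}, with $\sigma=t_0$, the operator $\Pi$ is therefore the
solution at time $t_0$ of the integral Riccati equation \cite{Gibson}. We put
\begin{equation}\label{K}
W=\Psi^*\Psi,\qquad K=W-\Pi=S^*S,\qquad S=D^*(I+DD^*)^{-1/2}\Psi .
\end{equation}
Then $0\le K\le W$. For bounded $D$ we have $S=(I+D^*D)^{-1/2}N^*$, where $N=\Psi^*D$.
By Fubini's theorem, $Nu=\int_{t_0}^bN(s)u(s)\,ds$ with
\begin{equation}\label{N}
N(s)=T^*(b,\sigma)Gk(b,s)+\int_{\max\{s,\sigma\}}^bT^*(t,\sigma)C^*(t)C(t)k(t,s)\,dt .
\end{equation}
Indices attached to a system are passed on to all these operators.

\begin{definition}
The systems $(T_n,C_n,G_n,k_n)$ \emph{converge} to $(T,C,G,k)$ if all of them satisfy
\eqref{bounds} with the same $\lambda,\gamma,g$, and
\begin{itemize}
\item[(a1)] $T_n(t,s)\to T(t,s)$ for all $s\le t$, $C_n(t)\to C(t)$ for a.e.\ $t$, and
$G_n\to G$, all $*$-strongly;
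\item[(a2)] $k_n(t,s)\to k(t,s)$ for a.e.\ $(t,s)$, and $k_n(b,s)\to k(b,s)$ for
a.e.\ $s$, both $*$-strongly.
\end{itemize}
\end{definition}

\begin{lemma}\label{strong}
For a convergent sequence of systems, $\Psi_n\to\Psi$ and $D_n\to D$ $*$-strongly.
Consequently $W_n$, $\Pi_n$, $N_n^*$ and $S_n$ converge strongly to $W$, $\Pi$, $N^*$
and $S$.
\end{lemma}
\begin{proof}
Since $G_n^{1/2}\to G^{1/2}$ strongly, the integrands in $\Psi_nx$, $\Psi_n^*z$,
$D_nu$ and $D_n^*z$ converge almost everywhere. For $\Psi_n$ and $\Psi_n^*$ dominated
convergence applies directly. In the first component of $D_nu$ the integrand is bounded
by $\lambda^2(t-s)^{-\gamma}\|u(s)\|$, whose integral over $s$ is a square integrable
function of $t$. We apply dominated convergence first in $s$ and then in $t$. For the
adjoint the roles of $s$ and $t$ are exchanged. For the second component of $D_n$ and
its adjoint, $g$ provides the majorant.
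\end{proof}

The next theorem reduces nuclear convergence of $K_n$ to a scalar condition that
involves no Riccati equation.

\begin{theorem}\label{criterion}
For a convergent sequence of systems the following are equivalent:
\begin{itemize}
\item[(i)] $\|N_n\|_2\to\|N\|_2<\infty$;
\item[(ii)] $\tr K_n\to\tr K<\infty$;
\item[(iii)] $K$ is nuclear and $\|K_n-K\|_1\to0$.
\end{itemize}
Moreover, if $N$ is compact and $\|N_n-N\|\to0$, then $K$ is compact and
$\|K_n-K\|\to0$.
\end{theorem}
\begin{proof}
A strongly convergent sequence that is bounded in the Hilbert space $\Sc_2$ converges
weakly in $\Sc_2$. It converges in norm exactly when the norms converge to the norm of
the limit. By Lemma \ref{strong}, (i) thus means $N_n^*\to N^*$ in $\Sc_2$. Since
$\tr K_n=\|S_n\|_2^2$, (ii) means $S_n\to S$ in $\Sc_2$. Both sequences
$(I+D_n^*D_n)^{\pm1/2}$ converge strongly, so these two statements are equivalent by
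Lemma \ref{ideal}. They imply (iii), because
\[
\|K_n-K\|_1\le(\|S_n\|_2+\|S\|_2)\,\|S_n-S\|_2 ,
\]
and (iii) clearly implies (ii). Under the last hypothesis, $S$ is compact and
Lemma \ref{ideal} gives $\|S_n-S\|\to0$, which proves the last claim.
\end{proof}

It suffices to impose a condition either on the actuators or on the weights.

\begin{corollary}\label{sufficient}
Let $q\in\{2,\infty\}$. Suppose that a convergent sequence of systems satisfies one of
the following:
\begin{itemize}
\item[(b1)] $k_n$ and $k$ take values in $\Sc_q$, and both (a2) and the second line of
\eqref{bounds} hold in the norm of $\Sc_q$;
\item[(b2)] $\gamma=0$, $G_n\to G$ in $\Sc_q$, and $C_n^*C_n\to C^*C$ in
$L^1(t_0,b;\Sc_q)$.
\end{itemize}
Then $N_n\to N$ in $\Sc_q$ and $K_n\to K$ in $\Sc_{q/2}$. If $\dim U<\infty$, then
(b1) holds automatically with $q=2$.
\end{corollary}
\begin{proof}
As $\Sc_q$ is separable, the integral in \eqref{N} is a Bochner integral in $\Sc_q$,
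by Pettis' theorem. Under (b1), the integrand converges a.e.\ in $\Sc_q$ by
Lemma \ref{ideal} and is bounded by $\lambda^4(t-s)^{-\gamma}$. Under (b2), replacing
$C_n^*C_n$ by $C^*C$ changes the integral by $o(1)$, uniformly in $s$. The new
integrand converges a.e.\ in $\Sc_q$ and is bounded by $\lambda^2\|C^*(t)C(t)\|_q$.
In both cases the first term of \eqref{N} converges in $\Sc_q$ by Lemma \ref{ideal}.
Thus $N_n(s)\to N(s)$ in $\Sc_q$ for a.e.\ $s$, with $\|N_n(s)\|_q\le c(1+g(s))$.
Hence $N_n(\cdot)\to N(\cdot)$ in $L^2(t_0,b;\Sc_q)$.

The map $N(\cdot)\mapsto N$ is a contraction from this space into $\Sc_q$. For $q=2$
it is an isometry. For $q=\infty$ use the Cauchy--Schwarz inequality and approximation
by simple functions with values of finite rank. Now apply Theorem \ref{criterion}.
Finally, for operators on a finite-dimensional $U$, strong convergence is
Hilbert--Schmidt convergence and $\|\cdot\|_2\le\sqrt{\dim U}\,\|\cdot\|$.
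\end{proof}

To compare operators whose Schatten norms are infinite, we define for
$f\in C^1[0,\infty)$ and $0\le K\le W$, with $K$ nuclear,
\[
\varphi_f(W,K)=-\int_0^1\tr\big(f'(W-\theta K)K\big)\,d\theta .
\]

\begin{lemma}\label{shift}
(i) If $0\le K_n\le W_n$, $W_n\to W$ strongly and $K_n\to K$ in $\Sc_1$, then
$\varphi_f(W_n,K_n)\to\varphi_f(W,K)$.

(ii) If the ranges of $W$ and $K$ lie in a finite-dimensional subspace $X_0$, then
$\varphi_f(W,K)=\tr_{X_0}f(W-K)-\tr_{X_0}f(W)$.
\end{lemma}
\begin{proof}
(i) The spectra of all $W_n-\theta K_n$ lie in one interval $[0,\omega]$, and
$f'(W_n-\theta K_n)\to f'(W-\theta K)$ strongly. By Lemma \ref{ideal} the integrands
converge. They are bounded by $\max_{[0,\omega]}|f'|\,\sup_n\|K_n\|_1$.

(ii) For a polynomial $f$, cyclicity of the trace gives
$\frac{d}{d\theta}\tr_{X_0}f(W-\theta K)=-\tr(f'(W-\theta K)K)$. Integrate, and then
approximate $f$ by polynomials in $C^1[0,\|W\|]$.
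\end{proof}

Now let the kernel $k_r$ depend on a location $r$ in a compact metric space $\Omega$.
For instance, $\Omega$ may consist of $m$-tuples of positions, or of paths with
bounded speed in a compact region. Note that $\Psi$ and $W$ do not depend on $r$. If
$K_r$ is nuclear, the \emph{renormalized cost} is
\[
\Phi_f(r)=\varphi_f(W,K_r).
\]
We write $\Phi_p$ when $f(x)=x^p$, $1\le p<\infty$. In particular,
$\Phi_1(r)=-\tr K_r$. For any finite-rank orthogonal projections $\Pn$ converging
strongly to $I$, Lemmas \ref{ideal} and \ref{shift} give
\begin{equation}\label{intrinsic}
\Phi_p(r)=\lim_{n\to\infty}\big(\|\Pn\Pi_r\Pn\|_p^p-\|\Pn W\Pn\|_p^p\big).
\end{equation}
If $W\in\Sc_p$, it follows that $\Phi_p(r)=\|\Pi_r\|_p^p-\|W\|_p^p$, so the minimizers
of $\Phi_p$ are the usual optimal locations. If $W\notin\Sc_p$, then
$\|\Pi_r\|_p=\infty$, while $\Phi_p(r)$ is still finite.

\begin{theorem}\label{existence}
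Suppose that $(T,C,G,k_{r_j})$ converges to $(T,C,G,k_r)$ whenever $r_j\to r$. Then
$\|\Pi_r\|$ attains its minimum on $\Omega$. If in addition $r\mapsto\|N_r\|_2$ is
finite and continuous, as it is when $\dim U<\infty$, then every $\Phi_f$ is
continuous and attains its minimum on $\Omega$.
\end{theorem}
\begin{proof}
By Lemma \ref{strong}, $r\mapsto\Pi_r$ is strongly continuous, so $\|\Pi_r\|$ is lower
semicontinuous. Under the additional hypothesis, $r\mapsto K_r$ is continuous in
$\Sc_1$ by Theorem \ref{criterion}, and Lemma \ref{shift}(i) applies. The case
$\dim U<\infty$ follows from Corollary \ref{sufficient}.
\end{proof}

\section{Convergence of optimal locations and costs}\label{sec:conv}

Let $X_n\subset X$ be finite-dimensional subspaces whose orthogonal projections $\Pn$
converge strongly to $I$. A \emph{scheme} is a family of systems
$(T_n,C_n,G_n,k_{r,n})$ with state space $X_n$. Operators on $X_n$ are extended by
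zero to $X_n^\perp$. The scheme is \emph{consistent} if $(T_n,C_n,G_n,k_{r_n,n})$
converges to $(T,C,G,k_r)$ whenever $r_n\to r$. The uniformly bounded schemes of
\cite[Section 3]{WJE}, where $B_{r,n}=\Pn B_r$ and $B_r$ is continuous in $r$, are
consistent.

The arguments below use the scheme only through the following property, with $q=1$ or
$q=\infty$:
\begin{itemize}
\item[$(\mathrm P_q)$] $W_n\to W$ strongly, and $K_{r_n,n}\to K_r$ in $\Sc_q$ whenever
$r_n\to r$.
\end{itemize}
Clearly $(\mathrm P_1)$ implies $(\mathrm P_\infty)$.

We allow the $n$th optimization to run over a subset $\Omega_n\subset\Omega$ with
$\dist(r,\Omega_n)\to0$ for every $r$, such as $\Omega$ itself or a grid.
\emph{Computed locations} for a criterion are points $\hat r_n\in\Omega_n$ that
minimize it over $\Omega_n$, up to an error tending to zero.

\begin{lemma}\label{uniform}
Let $h_n$ and $h$ map $\Omega$ into a normed space, with $h_n(r_n)\to h(r)$ whenever
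$r_n\to r$. Then the same holds along subsequences of indices, $h$ is continuous, and
$h_n\to h$ uniformly.
\end{lemma}
\begin{proof}
For the first claim, put $r_n=r$ at the missing indices. If $r_j\to r$, choose
increasing $n_j$ with $\|h_{n_j}(r_j)-h(r_j)\|<1/j$. Then $h(r_j)\to h(r)$, so $h$ is
continuous. If the convergence were not uniform, compactness would give increasing
$n_j$ and $r_j\to r$ with $\|h_{n_j}(r_j)-h(r_j)\|\ge\varepsilon>0$. But both terms
tend to $h(r)$.
\end{proof}

\begin{theorem}\label{main}
(i) A consistent scheme satisfies $(\mathrm P_1)$ if and only if
$\|N_{r_n,n}\|_2\to\|N_r\|_2<\infty$ whenever $r_n\to r$. This is the case if (b1) or
(b2) holds with $q=2$ along all such sequences. In particular, it is the case for
arbitrary bounded $C$ and $G$ if $\dim U<\infty$.

(ii) Assume $(\mathrm P_1)$ and let $f\in C^1[0,\infty)$. Then $\Phi_f$ is continuous
and
\begin{equation}\label{mainlimit}
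\sup_{r\in\Omega}\big|\tr_{X_n}f(\Pi_{r,n})-\tr_{X_n}f(W_n)-\Phi_f(r)\big|\to0 .
\end{equation}
Computed locations $\hat r_n$ for the criterion $\tr_{X_n}f(\Pi_{r,n})$ satisfy
\[
\tr_{X_n}f(\Pi_{\hat r_n,n})-\tr_{X_n}f(W_n)\to\min_\Omega\Phi_f,\qquad
\dist\big(\hat r_n,\argmin_\Omega\Phi_f\big)\to0 .
\]
In particular, for $1\le p<\infty$, minimizers of $\|\Pi_{r,n}\|_p$ converge to the
set of minimizers of $\Phi_p$.
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{strong}, Theorem \ref{criterion} and
Corollary \ref{sufficient}.

For (ii), put $h_n(r)=\tr_{X_n}f(\Pi_{r,n})-\tr_{X_n}f(W_n)$. By Lemma \ref{shift},
\[
h_n(r_n)=\varphi_f(W_n,K_{r_n,n})\to\Phi_f(r)\qquad\text{whenever }r_n\to r .
\]
Lemma \ref{uniform} yields continuity and \eqref{mainlimit}. Since a minimizer of
$\Phi_f$ is a limit of points of $\Omega_n$, we get
$\inf_{\Omega_n}h_n\to\min\Phi_f$. The subtracted term does not depend on $r$, so
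$h_n(\hat r_n)\to\min\Phi_f$. By \eqref{mainlimit}, also
$\Phi_f(\hat r_n)\to\min\Phi_f$. Hence every cluster point of $(\hat r_n)$ is a
minimizer, and compactness of $\Omega$ finishes the proof.
\end{proof}

Under the hypotheses of \cite[Theorem 3.6]{WJE}, Lemma \ref{ideal} also gives
$W_n\to W$ in $\Sc_1$, so that the case $p=1$ recovers the convergence of the minimal
traces themselves. The choice $f(x)=\log(\varepsilon+x)$, $\varepsilon>0$, covers
regularized determinant criteria.

We turn to the operator norm. Put $\hat\ell=\inf_\Omega\|\Pi_r\|$,
$\hat\ell_n=\inf_{\Omega_n}\|\Pi_{r,n}\|$ and
\[
\beta=\sup\Big\{\limsup_{j\to\infty}\langle W_{n_j}x_j,x_j\rangle\ :\
n_j\uparrow\infty,\ \|x_j\|\le1,\ x_j\rightharpoonup0\Big\}.
\]
Under $(\mathrm P_\infty)$, the map $r\mapsto\Pi_r$ is norm continuous by
Lemma \ref{uniform}, so $\hat\ell=\|\Pi_{\hat r}\|$ for some $\hat r\in\Omega$. A
consistent scheme satisfies $(\mathrm P_\infty)$ if (b1) or (b2) holds with
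$q=\infty$.

\begin{theorem}\label{worst}
Assume $(\mathrm P_\infty)$. Then
\[
\hat\ell\le\liminf_{n\to\infty}\hat\ell_n,\qquad
\limsup_{n\to\infty}\hat\ell_n=\max\{\hat\ell,\beta\}.
\]
Thus $\hat\ell_n\to\hat\ell$ if and only if $\beta\le\hat\ell$. In that case, computed
locations for the criterion $\|\Pi_{r,n}\|$ converge to the set of minimizers of
$\|\Pi_r\|$.
\end{theorem}
\begin{proof}
Let $\hat r_n$ be computed locations. If $\hat r_{n_j}\to\bar r$, then
$\Pi_{\hat r_{n_j},n_j}\to\Pi_{\bar r}$ strongly, and so
\begin{equation}\label{lsc}
\hat\ell\le\|\Pi_{\bar r}\|\le\liminf_j\hat\ell_{n_j}.
\end{equation}
By compactness of $\Omega$, this proves the first inequality.

Next take $n_j$ and $x_j$ as in the definition of $\beta$. After passing to a
subsequence, $\langle W_{n_j}x_j,x_j\rangle$ tends to its upper limit and
$\hat r_{n_j}\to\bar r$. Since $K_{\hat r_{n_j},n_j}$ tends in norm to the compact
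operator $K_{\bar r}$, we have $K_{\hat r_{n_j},n_j}x_j\to0$. Therefore
$\hat\ell_{n_j}\ge\langle W_{n_j}x_j,x_j\rangle-o(1)$, and
$\limsup\hat\ell_n\ge\beta$.

For the upper bound choose $r_n\in\Omega_n$ with $r_n\to\hat r$, and write
$A_n=\Pi_{r_n,n}$. There are $n_j\uparrow\infty$ and unit vectors
$x_j\rightharpoonup x$ with $\langle A_{n_j}x_j,x_j\rangle\to\limsup\|A_n\|$. Put
$y_j=x_j-x$, so that $y_j\rightharpoonup0$ and $\|y_j\|^2\to1-\|x\|^2$. As
$A_n\le W_n$,
\[
\langle A_{n_j}x_j,x_j\rangle\le\langle A_{n_j}x,x\rangle
+2\langle A_{n_j}x,y_j\rangle+\langle W_{n_j}y_j,y_j\rangle .
\]
Since $A_nx\to\Pi_{\hat r}x$, the first term has a limit of at most $\hat\ell\|x\|^2$,
and the second tends to zero. The upper limit of the third is at most
$\beta(1-\|x\|^2)$: normalize $y_j$ if $\|x\|<1$, and note that $y_j\to0$ otherwise.
Hence $\limsup\hat\ell_n\le\limsup\|A_n\|\le\max\{\hat\ell,\beta\}$. The statement on
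locations now follows from \eqref{lsc}.
\end{proof}

\begin{corollary}\label{nopollution}
Assume $(\mathrm P_\infty)$ and $W_n\le\Pn W\Pn+\varepsilon_nI$ with
$\varepsilon_n\to0$. Then $\beta\le\hat\ell$.
\end{corollary}
\begin{proof}
If $x_j\rightharpoonup0$ and $\|x_j\|\le1$, the same is true of
$y_j=\mathbf P_{n_j}x_j$. Since $K_{\hat r}$ is compact,
$\langle W_{n_j}x_j,x_j\rangle\le\langle(\Pi_{\hat r}+K_{\hat r})y_j,y_j\rangle
+\varepsilon_{n_j}\le\hat\ell+o(1)$.
\end{proof}

The inequality assumed here holds if $\|W_n-W\|\to0$. By Lemma \ref{ideal} this is the
situation of \cite[Theorem 3.3]{WJE}, once the condition $\|G_n-G\|\to0$ used in its
proof is included. It also holds, for arbitrary bounded weights, for modal truncation:
if $T(t,s)X_n\subset X_n$, $T_n=T\Pn$, $C_n=C\Pn$ and $G_n=\Pn G\Pn$, then
$W_n=\Pn W\Pn$.

When $\beta>\hat\ell$, worst-case optimal locations can still be found by using a
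Schatten norm. The elementary comparison of $\|\cdot\|_p$ with $\|\cdot\|$ loses the
factor $(\dim X_n)^{1/p}$, which is useless as $n\to\infty$. The following bound is
free of the dimension and of $\beta$.

\begin{theorem}\label{largep}
Assume $(\mathrm P_1)$, and let $\kappa=\max_\Omega\tr K_r$ and $1<p<\infty$. Computed
locations $\hat r_{p,n}$ for the criterion $\|\Pi_{r,n}\|_p^p$ satisfy
\[
\limsup_{n\to\infty}\|\Pi_{\hat r_{p,n}}\|\le
\big(\hat\ell^{\,p}+p\kappa\hat\ell^{\,p-1}\big)^{1/p}.
\]
The right-hand side tends to $\hat\ell$ as $p\to\infty$.
\end{theorem}
\begin{proof}
Fix $r$ and $n$. On $X_n$ consider $A=\Pn\Pi_r\Pn$, $\hat A=\Pn\Pi_{\hat r}\Pn$ and
$E=\Pn K_r\Pn$. Since $W\ge\Pi_{\hat r}$, we have $A\ge\hat A-E$. Let $\alpha_i$,
$\hat\alpha_i$ and $\mu_i$ be the eigenvalues of $A$, $\hat A$ and $\hat A-E$ in
decreasing order. The min-max principle gives $\alpha_i\ge\max\{\mu_i,0\}$ and
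$\mu_i\le\hat\alpha_i\le\hat\ell$. By the mean value theorem,
\[
\hat\alpha_i^p-\alpha_i^p\le p\hat\ell^{\,p-1}(\hat\alpha_i-\mu_i).
\]
The numbers $\hat\alpha_i-\mu_i$ are nonnegative, with sum $\tr E\le\kappa$. We sum
over $i\ge2$ and use $\alpha_1=\|A\|$ and $\hat\alpha_1\le\hat\ell$ to obtain
\[
\|A\|_p^p-\|\hat A\|_p^p\ge\|A\|^p-\hat\ell^{\,p}-p\kappa\hat\ell^{\,p-1}.
\]
Letting $n\to\infty$ and using \eqref{intrinsic}, we arrive at
\[
\|\Pi_r\|^p\le\hat\ell^{\,p}+p\kappa\hat\ell^{\,p-1}+\Phi_p(r)-\Phi_p(\hat r),
\qquad r\in\Omega .
\]
It remains to insert $r=\hat r_{p,n}$, for which $\Phi_p(\hat r_{p,n})\to\min\Phi_p$
by Theorem \ref{main}.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

We first determine exactly how much convergence of the adjoints is needed for the
trace of the cost reduction.

\begin{theorem}\label{adjoint}
Let $\dim U<\infty$ and $\gamma<1/2$. Suppose that a sequence of systems and its limit
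satisfy \eqref{bounds} uniformly, and that (a1) and (a2) hold with strong convergence
only. With $V=D(I+D^*D)^{-1/2}$,
\[
\tr K_n=\tr K+\|(\Psi_n^*-\Psi^*)V\|_2^2+o(1).
\]
Hence $\tr K_n\to\tr K$ if and only if $\Psi_n^*z\to\Psi^*z$ for every $z$ in the
range of $D$.
\end{theorem}
\begin{proof}
As before, $\Psi_n\to\Psi$ strongly. The kernels $C_n(t)k_n(t,s)$ and
$G_n^{1/2}k_n(b,s)$ converge a.e.\ in $\Sc_2$ and have square integrable majorants.
Thus $D_n\to D$ in $\Sc_2$, and $V_n=D_n(I+D_n^*D_n)^{-1/2}\to V$ in $\Sc_2$. It
follows that
\[
\tr K_n=\|\Psi_n^*V_n\|_2^2=\|\Psi_n^*V\|_2^2+o(1).
\]
The sequence $(\Psi_n^*-\Psi^*)V$ is bounded in $\Sc_2$ and its matrix entries tend to
zero, so it tends to zero weakly in $\Sc_2$. Expanding the square gives the formula.
By Lemma \ref{ideal}, applied on the closure of the range of $V$, the extra term tends
to zero exactly when $\Psi_n^*\to\Psi^*$ strongly on that range. The ranges of $V$ and
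$D$ coincide.
\end{proof}

In the following examples $X=\ell^2$, $X_n=\operatorname{span}\{e_1,\dots,e_n\}$ with
$n\ge3$, $[t_0,b]=[0,1]$, $\sigma=0$, $T=I$, $C=0$ and $\Omega=\{1,2\}$. Further,
$k_r=B_r$, $k_{r,n}=T_n\Pn B_r$ and $G_n=\Pn G\Pn$. We use that the minimum of
$a(x+c\int_0^1u)^2+\int_0^1u^2$ is $ax^2/(1+ac^2)$.

\begin{example}[Adjoint convergence cannot be dropped]
Let $U=\mathbb R$, $B_ru=ue_r$, $G=\diag(1,2,0,0,\dots)$ and
$T_n(t,s)=\Pn+2(t-s)\langle\cdot,e_n\rangle e_1$. All requirements of consistency
hold except $T_n^*\to T^*$. We find $\tr K_1=1/2$ and $\tr K_2=4/3$, whereas
$\tr K_{1,n}=5/2$ and $\tr K_{2,n}=4/3$. For the trace criterion the optimal location
is $2$, but every approximation selects $1$.
\end{example}

\begin{example}[The exponent $q=2$ cannot be raised]
Let $U=\ell^2$, $T_n=\Pn$, $G=\diag(a_j)$ and $B_r=\diag(c_j\mathbf 1_{J_r}(j))$,
where $J_1,J_2$ is a partition of $\mathbb N$. Then
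\[
\tr K_{r,n}=\sum_{j\le n,\ j\in J_r}\frac{a_j^2c_j^2}{1+a_jc_j^2}.
\]
Take $(a_j,c_j)=(1,j^{-1/2})$ or $(a_j,c_j)=(j^{-1/2},1)$. The scheme is consistent
and satisfies (b1) or (b2), respectively, for every $q>2$. In both cases the series
over all $j$ diverges. We can therefore assign consecutive blocks of indices
alternately to $J_1$ and $J_2$, so that each sum overtakes the other by more than $1$
infinitely often. The computed locations for the trace then alternate forever, and the
differences of the two costs do not converge.
\end{example}

\begin{example}[Theorem \ref{main} fails for $p=\infty$]
Let $U=\mathbb R$, $G=\diag(2,1,1,\dots)$, $B_1u=ue_1$,
$B_2u=u\sum_{j\ge2}2^{-j}e_j$ and
$T_n(t,s)=\mathbf P_{n-1}+2^{t-s}\langle\cdot,e_n\rangle e_n$. This scheme is
consistent. We have $\Pi_1=\diag(2/3,1,1,\dots)$ and $\Pi_2e_1=2e_1$, so
$\|\Pi_1\|=1$ and $\|\Pi_2\|=2$. On the other hand, $W_n=\diag(2,1,\dots,1,4)$ and
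$\beta=4$. Since $K_{1,n}e_n=0$, we get $\|\Pi_{1,n}\|=4$. By \eqref{N},
$(N_{2,n}^*e_n)(s)=2^{2-s-n}\ne0$, and so $\langle K_{2,n}e_n,e_n\rangle>0$. As $4$ is
a simple eigenvalue of $W_n$, this forces $\|\Pi_{2,n}\|<4$. Exact minimization of the
operator norm thus selects the wrong location for every $n$. By Theorem \ref{largep},
a Schatten norm with large $p$ selects the right one for all large $n$.
\end{example}

\section{Observation locations for the Kalman filter and smoother}\label{sec:kalman}

Let $M$ be a bounded, separately strongly continuous evolution operator on $X$, and
consider
\begin{align*}
x(t)&=M(t,t_0)x_0+\int_{t_0}^tM(t,s)Q^{1/2}(s)\,dw(s),\\
dy(t)&=H_r(t)x(t)\,dt+d\nu(t).
\end{align*}
Here $x_0$ is centred Gaussian with covariance $P_0$, $w$ is a cylindrical Wiener
process on $X$, $\nu$ is a standard Wiener process in $\mathbb R^m$, and the three are
independent. A coercive covariance of the observation noise can be absorbed into
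$H_r(t)\in\mathcal L(X,\mathbb R^m)$.

The nonnegative operators $P_0$ and $Q(t)$ are only assumed bounded. The state is
therefore understood through the scalar variables
\[
\langle x(t),h\rangle=\xi_0\big(P_0^{1/2}M^*(t,t_0)h\big)
+\int_{t_0}^t\langle Q^{1/2}(s)M^*(t,s)h,dw(s)\rangle,\qquad h\in X,
\]
where $\xi_0$ is an isonormal Gaussian process on $X$. Let $P(\tau)$ be the covariance
of $x(\tau)$. The error covariance $P_r(\tau|b)$ is defined by letting
$\langle P_r(\tau|b)h,h\rangle$ be the least mean square error in estimating
$\langle x(\tau),h\rangle$ from $y$ on $[t_0,b]$. The filter corresponds to $\tau=b$
and the smoother to $\tau<b$.

For approximations on $X_n$ we assume that all operators are bounded uniformly in $n$,
$r$ and time, and that
\begin{itemize}
\item[(A1)] $M_n(t,s)\to M(t,s)$ $*$-strongly for all $s\le t$;
\item[(A2)] $P_{0,n}\to P_0$ and, for a.e.\ $t$, $Q_n(t)\to Q(t)$ strongly;
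\item[(A3)] $H_{r_n,n}^*(t)\to H_r^*(t)$ strongly for a.e.\ $t$, whenever $r_n\to r$.
\end{itemize}

\begin{theorem}\label{kalman}
Assume (A1)--(A3) and let $\tau\in[t_0,b]$. Then $P(\tau)-P_r(\tau|b)$ is nuclear, and
\[
\sup_{r\in\Omega}\big\|\big(P_n(\tau)-P_{r,n}(\tau|b)\big)
-\big(P(\tau)-P_r(\tau|b)\big)\big\|_1\to0 .
\]
The conclusions of Theorems \ref{main}(ii), \ref{worst} and \ref{largep} hold with
$W=P(\tau)$ and $\Pi_r=P_r(\tau|b)$. In particular, the variance reduction
$\tr(P(\tau)-P_r(\tau|b))$ attains its maximum, and minimizers of
$\tr P_{r,n}(\tau|b)$ converge to the set of its maximizers.
\end{theorem}
\begin{proof}
Write $t'=t_0+b-t$. Take $U=\mathbb R^m$, $Y=X$, $\sigma=\tau'$, $G=P_0$ and
\[
T(t,s)=M^*(s',t'),\qquad C(t)=Q^{1/2}(t'),\qquad k_r(t,s)=T(t,s)H_r^*(s').
\]
These functions are weakly measurable, hence strongly measurable. The formula
$\xi(z,h)=\int_{t_0}^b\langle z(s'),dw(s)\rangle+\xi_0(h)$ defines an isonormal
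process on $Z$. By the definition of the state and the stochastic Fubini theorem,
\begin{equation}\label{dual}
\begin{aligned}
\langle x(\tau),h\rangle&=\xi(\Psi h),\\
\int_{t_0}^b\langle u(s'),dy(s)\rangle&=\xi(D_ru)+\int_{t_0}^b\langle u(s'),d\nu(s)\rangle .
\end{aligned}
\end{equation}
All variables are jointly Gaussian, so the best estimate lies in the closure of the
variables in the second line. The least error is thus
$\inf_u(\|\Psi h+D_ru\|^2+\|u\|^2)$. By \eqref{Pi}, $P_r(\tau|b)=\Pi_r$, and clearly
$P(\tau)=W$. The same holds for the approximations. By (A1)--(A3) they form a
consistent scheme, and $\dim U<\infty$. Theorem \ref{main}(i) gives $(\mathrm P_1)$,
and Lemma \ref{uniform} gives the uniformity in $r$.
\end{proof}

Compared with \cite[Theorem 6.4]{WJE}, the model noise may be infinite-dimensional,
$P_0$ need not be nuclear, and $P_{0,n}$ need only converge strongly. The
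non-convergent computation in \cite[Section 7]{WJE} is not covered: its sensor is an
average over a single mesh cell, so the operators $H_{r,n}$ are not uniformly bounded.

\section{Application}\label{sec:app}

Let $O\subset\mathbb R^d$, $d\le3$, be a bounded open convex polytope, $X=L^2(O)$,
$U=\mathbb R^m$ and $v\in L^\infty((t_0,b)\times O;\mathbb R^d)$. For
$r=(\rho_1,\dots,\rho_m)$ in a compact set $\Omega\subset\overline O^{\,m}$ we consider
\begin{equation}\label{pde}
\partial_tx=\Delta x+\operatorname{div}(vx)+\sum_{i=1}^mu_i(t)\delta_{\rho_i},
\qquad x|_{\partial O}=0 .
\end{equation}
This is the control system dual to observing, at the points $\rho_i$, a concentration
governed by $\partial_tc=\Delta c-v(t')\cdot\nabla c$.

Let $X_n\subset H_0^1(O)$ consist of the continuous piecewise linear functions on
quasi-uniform simplicial meshes of size $h_n\to0$. The approximation is
\[
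\langle\partial_tx_n,\phi\rangle+\langle\nabla x_n+vx_n,\nabla\phi\rangle
=\sum_{i=1}^mu_i(t)\phi(\rho_i),\qquad\phi\in X_n,
\]
with $C_n=C\Pn$ and $G_n=\Pn G\Pn$.

Let $A=-\Delta$ with Dirichlet conditions, and let $A_n$ be its Galerkin
approximation. Put $R=A^{-1}$, $R_n=A_n^{-1}\Pn$, $E(\tau)=e^{-\tau A}$ and
$E_n(\tau)=e^{-\tau A_n}\Pn$. We use $H^2$-regularity on convex domains
\cite{Grisvard} and the standard finite element estimates \cite{BS}: for $f\in X$ and
$\phi\in X_n$,
\begin{equation}\label{fem}
\begin{gathered}
\|Rf\|_{H^2}\le c\|f\|,\qquad \|A_n\phi\|\le ch_n^{-2}\|\phi\|,\\
\|(R-R_n)f\|+h_n\|\nabla(R-R_n)f\|+h_n^{d/2}\|(R-R_n)f\|_{L^\infty}\le ch_n^2\|f\| .
\end{gathered}
\end{equation}
The $L^\infty$ bound follows from the $L^2$ bound by nodal interpolation and an
inverse estimate. We also use Agmon's inequality
$\|\psi\|_{L^\infty}\le c\|\psi\|^{1-d/4}\|\psi\|_{H^2}^{d/4}$.

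For $\rho\in\overline O$ and $\tau>0$ define $e_\rho(\tau)\in X$ by
$\langle e_\rho(\tau),f\rangle=(E(\tau)f)(\rho)$. Put
$\Lambda(t,s)=-(\nabla E(t-s))^*v(s)$. The mild form of \eqref{pde} is given by
\begin{equation}\label{volterra}
\begin{aligned}
T(t,s)&=E(t-s)+\int_s^t\Lambda(t,\eta)T(\eta,s)\,d\eta,\\
k_\rho(t,s)&=e_\rho(t-s)+\int_s^t\Lambda(t,\eta)k_\rho(\eta,s)\,d\eta,
\end{aligned}
\end{equation}
and $k_r(t,s)u=\sum_iu_ik_{\rho_i}(t,s)$. The same formulas with $E_n$ in place of $E$
describe the approximation.

\begin{lemma}\label{kernel}
Let $s<t$ and $\rho_n\to\rho$ in $\overline O$. Then
$k_{\rho_n,n}(t,s)\to k_\rho(t,s)$ in $X$, and $T_n(t,s)\to T(t,s)$ in $\Sc_2$. With
$c$ independent of $n,\rho,s,t$,
\[
\begin{gathered}
\|T_n(t,s)\|\le c,\qquad\|k_{\rho,n}(t,s)\|\le c(t-s)^{-d/4},\\
\|k_{\rho,n}(t,s)-e_{\rho,n}(t-s)\|\le c(t-s)^{1/2-d/4},
\end{gathered}
\]
and the same bounds hold without the index $n$.
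\end{lemma}
\begin{proof}
We first recall the proof of the discrete Agmon inequality; compare \cite{HR}. Let
$\phi\in X_n$, $f=A_n\phi$ and $\psi=Rf$. By \eqref{fem}, $h_n^2\|f\|\le c\|\phi\|$
and $\|\psi\|\le c\|\phi\|$. Hence
\[
\|\phi\|_{L^\infty}\le\|\psi\|_{L^\infty}+c(h_n^2\|f\|)^{1-d/4}\|f\|^{d/4}
\le c\|\phi\|^{1-d/4}\|A_n\phi\|^{d/4}.
\]
The spectral theorem gives $\|A_nE_n(\tau)\|\le\tau^{-1}$ and
$\|\nabla E_n(\tau)\|\le\tau^{-1/2}$. Therefore
$\|e_{\rho,n}(\tau)\|\le c\tau^{-d/4}$ and $\|\Lambda_n(t,s)\|\le c(t-s)^{-1/2}$, and
likewise without $n$.

Fix $\tau>0$, and let $\chi(\mu)=\mu^{-1}e^{-\tau/\mu}$ with $\chi(0)=0$. Then
$E_n(\tau)=R_n\chi(R_n)$. Since $R_n\to R$ in norm and $\chi$ is continuous,
$\chi(R_n)\to\chi(R)$ in norm. By \eqref{fem}, $E_n(\tau)\to E(\tau)$ both in
$\mathcal L(X,H_0^1(O))$ and in $\mathcal L(X,C(\overline O))$. Moreover,
$\rho\mapsto e_\rho(\tau)$ is continuous, because $H^2(O)$ embeds into a H\"older
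space. Thus $\Lambda_n(t,s)\to\Lambda(t,s)$ in norm and
$e_{\rho_n,n}(\tau)\to e_\rho(\tau)$.

Solve \eqref{volterra} by successive substitution. With $\alpha=0$ for $T_n$ and
$\alpha=d/4$ for $k_{\rho,n}$, the $j$th term of the series is bounded by
\[
c^{j+1}\,\frac{\Gamma(1/2)^j\,\Gamma(1-\alpha)}{\Gamma(j/2+1-\alpha)}\,
(t-s)^{j/2-\alpha},\qquad j\ge0 .
\]
Summation gives the three bounds. By induction and dominated convergence, each term of
the series for $k_{\rho_n,n}$ converges, and hence so does the sum.

Finally, self-adjointness gives $E_n(\tau)f=\int_Oe_{\rho,n}(\tau)f(\rho)\,d\rho$.
Comparing the two series, we obtain $T_n(t,s)f=\int_Ok_{\rho,n}(t,s)f(\rho)\,d\rho$,
and likewise for $T$. So $T(t,s)\in\Sc_2$, and
\[
\|T_n(t,s)-T(t,s)\|_2^2=\int_O\|k_{\rho,n}(t,s)-k_\rho(t,s)\|^2\,d\rho\to0
\]
by dominated convergence.
\end{proof}

For $d\ge2$ the majorant $(b-s)^{-d/4}$ is not square integrable, so the last bound in
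\eqref{bounds} is not available for $G=I$. We define $\Pi_r$ by taking the infimum in
\eqref{Pi} over the space $\U_0$ of controls that vanish near $b$. For these the
terminal state lies in $X$.

\begin{theorem}\label{point}
Let $C$ be bounded and strongly measurable, let $G$ be zero or coercive, and let
$\sigma<b$. Then the finite element scheme for \eqref{pde} satisfies $(\mathrm P_1)$,
and $\|W_n-W\|\to0$. Consequently the computed locations converge to the set of
minimizers of $\Phi_p$ for each Schatten norm with $1\le p<\infty$, and to the set of
minimizers of $\|\Pi_r\|$ for the operator norm.
\end{theorem}
\begin{proof}
Fix $r_n\to r$ and suppress the locations in the notation. Since the discrete states
lie in $X_n$, we may use $G^{1/2}$ instead of $G_n^{1/2}$ in $\Psi_n$ and $D_n$
without changing the cost. Lemma \ref{kernel} then gives $\|\Psi_n-\Psi\|\to0$, and so
$\|W_n-W\|\to0$.

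Write $\Psi=\Psi'+\Psi''$ and $D=D'+D''$ according to the two components of $Z$. By
Lemma \ref{kernel}, the systems with terminal weight zero converge, with $\gamma=d/4$.
Lemmas \ref{strong} and \ref{kernel} and Corollary \ref{sufficient} show that
$D_n'\to D'$ $*$-strongly and
\begin{equation}\label{pieces}
(D_n')^*\Psi_n'\to(D')^*\Psi',\qquad\Psi_n''\to\Psi''\qquad\text{in }\Sc_2 .
\end{equation}
If $G=0$, Corollary \ref{sufficient} already gives $(\mathrm P_1)$. From now on let
$G$ be coercive.

On $\U_0$ the second component of $D$ is $G^{1/2}(L+\tilde L)$, where
\[
Lu=\int_{t_0}^b\sum_{i=1}^mu_i(s)e_{\rho_i}(b-s)\,ds
\]
and $\tilde L$ has the kernels $k_{\rho_i}(b,s)-e_{\rho_i}(b-s)$. As
$(b-s)^{1/2-d/4}$ is square integrable for $d\le3$, Lemma \ref{kernel} gives
$\tilde L_n\to\tilde L$ in $\Sc_2$. Only $L$ may be unbounded.

For $y\in X$ put $F_y(\tau)=((E(\tau)y)(\rho_i))_{i=1}^m$. Testing with $u\in\U_0$
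shows that $y$ is in the domain of $L^*$ exactly when $F_y\in L^2(0,b-t_0)$, and then
$(L^*y)(s)=F_y(b-s)$. This domain contains the dense subspace
$\mathcal C=\bigcup_{\varepsilon>0}E(\varepsilon)X$. Moreover,
$F_{E(\varepsilon)y}=F_y(\cdot+\varepsilon)$, and $F_y$ is bounded away from $\tau=0$.
Continuity of translations in $L^2$ gives $L^*E(\varepsilon)y\to L^*y$ as
$\varepsilon\to0$, for all $y$ in the domain. So $\mathcal C$ is a core for $L^*$.
Since $G^{1/2}$ is boundedly invertible, the dense subspace
$Z_0=L^2(t_0,b;Y)\times G^{-1/2}\mathcal C$ is a core for $D^*$. In particular $D$ is
closable. We denote its closure by $D$ again; then \eqref{Pi} and \eqref{K} hold.

For $u\in\U_0$, dominated convergence gives $D_nu\to Du$. For
$z=(z_1,G^{-1/2}E(\varepsilon)y)\in Z_0$ put $z_n=(z_1,G^{-1/2}E_n(\varepsilon)y)$, so
that $z_n\to z$. The function $L_n^*E_n(\varepsilon)y$ consists of the values of
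$E_n(b-s+\varepsilon)y$ at the points of $r_n$. It converges pointwise to
$L^*E(\varepsilon)y$ and is bounded by $c\varepsilon^{-d/4}\|y\|$. Hence
$D_n^*z_n\to D^*z$.

On the complexification of $\U\times Z$ consider the self-adjoint operators
$\mathbb D(u,z)=(D^*z,Du)$ and $\mathbb D_n(u,z)=(D_n^*z,D_nu)$. We have shown that
every $\zeta$ in a core of $\mathbb D$ is a limit of vectors $\zeta_n$ with
$\mathbb D_n\zeta_n\to\mathbb D\zeta$. Since
\[
\|(\mathbb D_n\pm i)^{-1}(\mathbb D\pm i)\zeta-\zeta_n\|
\le\|(\mathbb D\pm i)\zeta-(\mathbb D_n\pm i)\zeta_n\|\to0,
\]
and the vectors $(\mathbb D\pm i)\zeta$ are dense, $\mathbb D_n\to\mathbb D$ in the
strong resolvent sense. Thus $f(\mathbb D_n)\to f(\mathbb D)$ strongly for every
bounded continuous $f$ \cite[Theorems VIII.19 and VIII.20]{RS}. Taking
$f(x)=(1+x^2)^{-1/2}$ and $f(x)=x(1+x^2)^{-1/2}$, we see that $(I+D_n^*D_n)^{-1/2}$
and $D_n^*(I+D_nD_n^*)^{-1/2}$ converge strongly to the corresponding operators for
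$D$.

The range of $\Psi'$ lies in the domain of $D^*$, and $D^*\Psi'=(D')^*\Psi'$.
Therefore
\[
S=(I+D^*D)^{-1/2}(D')^*\Psi'+D^*(I+DD^*)^{-1/2}\Psi'',
\]
and likewise for $S_n$. By \eqref{pieces} and Lemma \ref{ideal}, $S_n\to S$ in
$\Sc_2$. Hence $K_n\to K$ in $\Sc_1$, which proves $(\mathrm P_1)$. The remaining
assertions follow from Theorems \ref{main}(ii) and \ref{worst} and
Corollary \ref{nopollution}.
\end{proof}

For example, take $C=G=I$, $v=0$ and $d\in\{2,3\}$. The eigenvalues $\lambda_j$ of $A$
grow like $j^{2/d}$, so
\[
\tr W\ge\sum_j\frac{1-e^{-2(b-\sigma)\lambda_j}}{2\lambda_j}=\infty .
\]
Thus $\tr\Pi_r=\infty$ for every $r$, and yet the trace-optimal finite element
locations converge to the set of maximizers of $\tr K_r$. Dually, with point
observations defined by \eqref{dual} for $u\in\U_0$, the same holds for the Kalman
filter with a white-noise initial state and space-time white model noise.

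\end{document}
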